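# Optimal Preconditioning with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preconditioner is information about a matrix that is computed once, stored, and used to solve many linear systems. Work on optimal preconditioning fixes the form of this information, most often a diagonal matrix. We fix only its size and optimize over all forms. The setup may take unlimited time and store any $S$ bits, and the solver may be any adaptive randomized method that multiplies vectors by $A$ and $A^T$. For nearly square Gaussian matrices with $n$ columns and condition number $\kappa$, we show that the best attainable convergence exponent per product is of order $1/\kappa+\sqrt S/n$, up to a factor $\sqrt{\log n}$. When $S=o(n^2/\kappa^2)$, no method improves even the leading constant of the unpreconditioned conjugate gradient method. In particular, for every fixed condition number, the classical conjugate gradient rate remains worst-case optimal after any preprocessing that stores $o(n^2)$ bits. The matching preconditioner applies to every full-rank matrix. It removes the effect of the $r$ smallest singular values by storing one $r\times r$ block, where deflation stores $nr$ numbers.

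## 1. Introduction

Preconditioning trades memory for iterations. Let $A\in\mathbb R^{m\times n}$ have full column rank, put $M=A^TA$, and consider
$$Mx=b. \tag{1}$$
In $k$ steps the conjugate gradient (CG) method reduces the error in the norm $\|x\|_M=\|Ax\|$ to at most $2\big(\frac{\kappa(A)-1}{\kappa(A)+1}\big)^k$ times its initial value, where $\kappa(A)$ is the ratio of the extreme singular values. When (1) must be solved for many right-hand sides, it pays to store something about $A$. Common choices include:

- a diagonal scaling, which takes $O(m+n)$ numbers;
- an incomplete factorization or sparse approximate inverse, with an adjustable number of entries;
- a basis for the $r$ lowest eigenvectors of $M$, used for deflation, which takes $nr$ numbers;
- a Cholesky factor, which takes about $n^2/2$ numbers and makes iteration unnecessary.

Qu, Gao, Hinder, Ye and Zhou (2022) computed the best member of the first class in order to measure how much the usual heuristics lose. They also compared it with the last class on 12,800 systems sharing one matrix, leaving out the setup time of both methods because it is amortized. That experiment compares the two ends of a range of memory budgets, and it suggests a more basic optimization problem. *If setup is free and $S$ bits may be kept, what is the best preconditioner of any form, and how fast does it converge?*

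In this paper we answer this question, up to a factor $\sqrt{\log n}$, for Gaussian matrices and for worst-case classes defined by the growth of the singular values. Table 1 shows the answer for square Gaussian matrices.

| | No preconditioner | Optimal column scaling | Deflation | Best possible (Theorem 1) |
|---|---|---|---|---|
| Memory | $0$ | $n$ | $S\ge n$ | $S$ |
| Products per solve | $n$ | $n$ | $n^2/S$ | $n/\sqrt S$ |

*Table 1. An $n\times n$ Gaussian matrix, with logarithms omitted. The first three columns give the guarantee that follows from the condition number. The last is both an upper and a lower bound.*

The main contribution is the lower bound. It is unconditional and assumes nothing about how the stored bits are used. It covers left, right and two-sided scalings, incomplete factorizations, multilevel methods with polynomial smoothers, flexible and nonlinear preconditioners, Krylov subspace recycling, and networks trained on the given matrix. When the memory is small it gives the exact leading constant. The second contribution is a simple preconditioner that nearly attains the bound.

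The model has two restrictions. Memory is counted in bits, since a single exact real number could encode the whole matrix. Also, the solver reaches $A$ only through products, so a Gauss–Seidel sweep does not count as one product. The setup has full access to $A$.

We now describe earlier work. Jambulapati et al. (2023), Gao et al. (2023) and Ghadimi et al. (2025) give faster algorithms for optimal diagonal scaling, and Doğan et al. (2025) treat other matrix groups. All of them optimize within a prescribed family.

Lower bounds for solving (1) by products go back to Nemirovsky and Yudin (1983). For randomized methods, Braverman et al. (2020) proved the bound $\kappa(A)$ up to logarithms. Dereziński, Epperly and Meyer (2026) obtained the tight order $\kappa(A)\log(1/\epsilon)$, and Shamir (2026) gave a simpler proof. These are the closest results to ours. They concern the case $S=0$, so they do not limit preconditioned methods. We know of no earlier lower bound for this problem that allows arbitrary preprocessing.

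Several ingredients of our proofs come from elsewhere.

- Braverman et al. (2020) used the fact that the unexplored part of a Wishart matrix is again Wishart. The error curve of CG on such matrices is known; see Paquette and Trogdon (2023).
- Guessing the stored string and then solving many instances is an established way to handle preprocessing (Aaronson 2005, Chung et al. 2020). Yao (1990) and Chakraborty et al. (2018) prove discrete tradeoffs between storage and queries.
- Our preconditioner combines deflation (Nicolaides 1987), Chebyshev filtering (Golub et al. 2007), polynomial smoothing of a coarse space (Vaněk et al. 1996), and maximal-volume submatrices (Goreinov et al. 1997).

The new step in the lower bound is a determinant potential whose high negative moments can be controlled under arbitrary adaptive products with both $A$ and $A^T$.

## 2. Problem Setup and Main Results

Singular values are listed in increasing order, $\sigma_1\le\dots\le\sigma_n$. A *Gaussian* matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences.

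**Overview.** Section 2.1 defines the class of methods, and Sections 2.2 and 2.3 state the main results. Section 3 constructs the preconditioner, and Section 4 draws consequences. Appendix B develops the lower bound. All proofs are in Appendix C.

### 2.1 Preconditioning Schemes

An **$(S,T)$-scheme** for $m\times n$ matrices has two parts.

1. The *setup* maps $A$ to a string $z\in\{0,1\}^S$.
2. The *solver* receives $z$ and $b\ne0$. It requests at most $T$ products $Av$ and at most $T$ products $A^Tu$, in any order, choosing each vector after seeing the earlier answers. It then returns $\hat x$.

Products are exact. All other computation is free, as is working memory during a solve. Both parts may be arbitrary measurable maps and may use a common random seed that is independent of $(A,b)$. With $x=M^{-1}b$, the relative error is
$$\mathrm{err}=\|\hat x-x\|_M/\|x\|_M .$$
A method that uses $T$ products with $M$ is a special case.

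### 2.2 The Optimal Rate of Convergence

Write $\Delta=m-n+1$. For $n\le m\le 2n$, a Gaussian matrix typically has condition number of order $n/\Delta$.

**Theorem 1.** *Let $n\ge C$, $n\le m\le2n$, $S\le cn^2$ and $T\le cn$. Let $A\in\mathbb R^{m\times n}$ be Gaussian.*

*(i) Let $b$ be an independent uniformly random unit vector. For every $(S,T)$-scheme, with probability at least $4/5$,*
$$\mathrm{err}\ \ge\ \frac{c}{\sqrt n}\,\exp\Big(-CT\,\frac{\Delta+\sqrt S}{n}\Big).$$

*(ii) There is a deterministic $(S,T)$-scheme such that, with probability at least $0.98$ over $A$, for all $b$,*
$$\mathrm{err}\ \le\ n^C\exp\Big(-cT\,\frac{\Delta+\sqrt{S/\log n}}{n}\Big).$$

Some bound on $T$ is necessary, because $n$ products reveal $A$. For any accuracy $\epsilon\le1/n$, the theorem says that the optimal number of products is
$$\min\Big\{n,\ \frac{n\log(1/\epsilon)}{\Delta+\sqrt S}\Big\}$$
within a factor $O(\sqrt{\log n})$. For example, solving square systems to accuracy $1/n$ with polylogarithmically many products requires $n^2/\operatorname{polylog}n$ bits, nearly the memory of a direct method.

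### 2.3 Exact Optimality of Conjugate Gradients

For Gaussian $A$ with fixed $m/n>1$, the error of unpreconditioned CG after $k$ steps tends to $(n/m)^{k/2}$ (Paquette and Trogdon 2023). With $T$ products one can form any vector in the Krylov space of dimension $T+1$. The next theorem shows that this error curve cannot be improved until $S$ is of order $(m-n)^2$.

**Theorem 2.** *Let $n\to\infty$ with $m=O(n)$, $m-n\to\infty$, $S=o((m-n)^2)$ and $T=o(n)$. Let $A$ and $b$ be distributed as in Theorem 1(i). For every fixed $\eta>0$ and every sequence of $(S,T)$-schemes, with probability tending to one,*
$$\mathrm{err}\ \ge\ (1-\eta)\,(n/m)^{(1+\eta)(T+1)/2}.$$

**Corollary 1.** *Fix $\kappa>1$ and $T$. Suppose a method stores $o(n^2)$ bits about an $n\times n$ positive definite matrix $M$ and uses $T$ products with $M$. Suppose that, for every $b$ and every $M$ with $\kappa(M)\le\kappa$, it achieves $\mathrm{err}\le\epsilon_n$ with probability at least $1/2$. Then*
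$$\liminf_{n\to\infty}\epsilon_n\ \ge\ \Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{T+1}.$$

Chebyshev iteration needs only the endpoints of the spectrum and comes within a factor two of this error.

The term $\sqrt S/n$ arises as follows. Fix the string $z$ and run the solver on $p\approx n/T$ right-hand sides. Their errors are bounded below by a $p\times p$ determinant. At each product, the logarithm of this determinant drops by $O((\Delta+p)/n)$ on average, with fluctuations of order at most $n^{-1/2}$. An extra drop of $\beta$ per product, sustained over about $n$ products, has probability at most about $e^{-\beta^2n^2}$. A choice among $2^S$ strings can therefore secure only $\beta\lesssim\sqrt S/n$. Appendix B makes this precise.

## 3. Optimal Preconditioning via a Dense Block

The preconditioner for Theorem 1(ii) does not rely on randomness in $A$. Let $n\ge2$, and normalize $A$ so that
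$$\sigma_n\le1,\qquad \sigma_1\ge1/K,\qquad \sigma_{r+1}\ge1/h, \tag{2}$$
where $0\le r<n$, $K\ge1$ and $h\ge2$ are given parameters.

**Setup.** Let $U\in\mathbb R^{n\times r}$ contain orthonormal eigenvectors for the $r$ smallest eigenvalues of $M$, and put $\Lambda=U^TMU$. Choose $r$ rows of $U$ whose submatrix $U_I$ has the largest absolute determinant. Store the index set $I$ and the matrix $\tilde Z$ obtained by rounding the entries of
$$Z=U_I^{-T}\Lambda^{-1}U_I^{-1}$$
to the nearest multiples of $1/(n^2K)$. Discard $U$.

**Solver.** Put $\ell=\lceil\frac h2\log(8n^3K^3)\rceil$. Starting from $\hat x=0$, repeat this cycle.

1. Take $\ell$ steps of Chebyshev iteration for the interval $[h^{-2},1]$.
2. Add $\tilde Z\,(b-M\hat x)_I$ to the coordinates of $\hat x$ in $I$.
3. Repeat Step 1.

**Theorem 3.** *For every $A$ satisfying (2), the setup stores $O(r^2\log(nK))$ bits. For every $b$ and $\epsilon\in(0,1)$, the solver reaches $\mathrm{err}\le\epsilon$ after $O(h\log(nK/\epsilon))$ products.*

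Step 2 cancels the error along the low eigenvectors, although it changes only $r$ coordinates. It may create a large error along the other eigenvectors, and Step 3 removes that error. The solver needs only a constant number of vectors of working memory. To make the setup efficient, one can choose $I$ by a strong rank-revealing QR factorization (Gu and Eisenstat 1996), which changes only constants.

## 4. Comparisons and Consequences

### 4.1 Comparison with Optimal Diagonal Preconditioning

**Proposition 1.** *Let $A\in\mathbb R^{m\times n}$ be Gaussian with $m\ge n$. With probability tending to one as $n\to\infty$, every positive diagonal $D$ satisfies $\kappa(AD)\ge\kappa(A)/120$.*

For square Gaussian matrices, the optimal right preconditioner of Qu et al. thus leaves a condition number of order $n$. By Theorem 1, the memory of $n$ numbers with $O(\log n)$ bits each is enough to solve in $O(\sqrt n\log(n/\epsilon))$ products. For $\epsilon=1/n$, no use of that memory does better by more than a factor $O(\sqrt{\log n})$.

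### 4.2 Worst-Case Classes

For $0<\alpha\le1$, let $\mathcal A_\alpha$ consist of all $2n\times n$ matrices with $(j/n)^\alpha\le\sigma_j\le1$ for every $j$. The exponent $\alpha=1/d$ corresponds to the eigenvalue growth of a discrete Laplacian in $d$ dimensions.

**Corollary 2.** *Let $T_\alpha(S)$ be the least $T$ for which a deterministic $(S,T)$-scheme achieves $\mathrm{err}\le1/n$ for all $A\in\mathcal A_\alpha$ and all $b$. If $n\ge C$ and $\log^2n\le S\le cn^2$, then*
$$c\Big(\frac n{\sqrt S}\Big)^{\alpha}\log n\ \le\ T_\alpha(S)\ \le\ C\Big(\frac n{\sqrt S}\Big)^{\alpha}(\log n)^{1+\alpha/2}.$$
*Here the constants may depend on $\alpha$.*

### 4.3 Sparse Matrices

**Corollary 3.** *Let $A$ be block diagonal with $L$ independent Gaussian $m\times n$ blocks, where $n+2\le m\le2n$. Let $b$ consist of $L$ independent uniformly random unit vectors. Then Theorem 1(i) holds for every $(S,T)$-scheme, with $S/L$ in place of $S$ in both the hypothesis and the bound.*

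For these matrices the best exponent per product is $O\big(\Delta/n+\sqrt{S/\mathrm{nnz}(A)}\big)$, where $\mathrm{nnz}(A)$ is the number of nonzero entries.

## 5. Concluding Remarks

For the matrices studied here, memory has no leading-order effect until it is comparable to the square of the number of singular values at the bottom scale. Beyond that point, about $r^2$ bits are necessary and sufficient to converge as though the $r$ smallest singular values were absent.

Two questions remain open. The first is the factor $\sqrt{\log n}$ in Theorem 1, which comes from the precision of the stored block. The second concerns matrices with more small singular values than a square Gaussian matrix, such as the classes $\mathcal A_\alpha$ with $\alpha>1$. Theorem 3 applies to them, but we have not shown that it is optimal there.

## Appendix A. Basic Facts about Gaussian Matrices

Throughout the appendices, $s\ge1$ is an integer.

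**(A1)** $\mathbb E(\chi_d^2)^s=d(d+2)\cdots(d+2s-2)\le(d+s)^s$.

**(A2)** The squared distance $Y$ from a uniformly random unit vector in $\mathbb R^d$ to a fixed subspace of dimension $p$ has law $\mathrm{Beta}(\frac{d-p}2,\frac p2)$. If $d>p+2s$, then
$$\mathbb EY^{-s}=\prod_{j=1}^s\frac{d-2j}{d-p-2j}\le\Big(1+\frac p{d-p-2s}\Big)^s.$$

**(A3)** Let $G$ be Gaussian of size $m'\times n'$ with $m'\ge n'$, and let $R\in\mathbb R^{n'\times p}$ be fixed and of rank $p$. Then
$$\frac{\det(R^TR)}{\det\big(R^T(G^TG)^{-1}R\big)}\ \sim\ \prod_{j=1}^p\chi^2_{m'-n'+j},$$
with independent factors. Indeed, the ratio depends on $R$ only through its range, which we may rotate onto the last $p$ coordinates. It then equals the product of the last $p$ squared diagonal entries in the QR factorization of $G$. In particular, $\|x\|_M^2\sim1/\chi^2_\Delta$ when $b$ is a unit vector independent of $A$.

**(A4)** With probability at least $1-2e^{-t^2/2}$, all singular values of a Gaussian $m\times n$ matrix lie within $\sqrt n+t$ of $\sqrt m$ (Davidson and Szarek 2001, Theorem II.13).

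**(A5)** If $G$ is Gaussian of size $m\times n'$ with $m\ge n'\ge2$, then for $\theta>0$,
$$\Pr\Big[\sigma_1(G)\le\theta\,\frac{m-n'+1}{e\sqrt m}\Big]\le\theta^{\,m-n'+1}$$
(Chen and Dongarra 2005; Halko et al. 2011, Proposition A.3).

By interlacing, $\sigma_j(A)$ is at least the smallest singular value of the first $n-j+1$ columns of $A$. Apply (A5) with $\theta=1/200$, sum over $j<n$, and use $\sigma_n\ge\sigma_{n-1}$ and (A4). For $n\ge C$ and $n\le m\le2n$, this gives, with probability at least $0.98$,
$$\|A\|\le4\sqrt n,\qquad \sigma_j(A)\ge c_1\frac{m-n+j}{\sqrt n}\quad(1\le j\le n), \tag{3}$$
where $c_1\in(0,1)$ is an absolute constant.

## Appendix B. Details on the Lower Bound in Section 2

Theorems 1(i) and 2 follow from one moment inequality. Put $k=T+1$. For integers $p,s\ge1$, define
$$n_0=n-2pk-p-2s-2,\qquad \rho_1=1+\frac{m-n+p+3s+2}{n_0},\qquad \rho_2=1+\frac p{n_0},$$
$$H=(m-n+p+s)\,\rho_1^{\,k}\rho_2^{\,k+1}.$$

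**Theorem 4.** *Let $A\in\mathbb R^{m\times n}$ be Gaussian with $m\ge n$, and let $b$ be an independent uniformly random unit vector. If $n_0>0$, every $(S,T)$-scheme satisfies*
$$\mathbb E\,\|\hat x-x\|_M^{-2s}\le2^{S/p}H^s .$$

We assume $n_0>0$ for the rest of this appendix.

### B.1 Elimination along the Requested Products

Let $B=[b_1,\dots,b_p]$ have independent uniformly random unit columns, independent of $A$. Consider a deterministic procedure that is given $B$ and has no prior information about $A$. It adaptively requests at most $pk$ products with $A$ and at most $pk$ with $A^T$.

We reveal slightly more than the procedure asks for. Let $\mathcal F$ be the $\sigma$-field generated by $B$ and everything revealed so far. We maintain an integer $t$ and matrices
$$V,X\in\mathbb R^{n\times(n-t)},\qquad W\in\mathbb R^{m\times(m-t)},$$
all $\mathcal F$-measurable, where $V$ and $W$ have orthonormal columns. Put $G=W^TAV$. Initially $t=0$, and $V,X,W$ are identity matrices.

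A *right rotation* replaces $(V,X)$ by $(VO,XO)$ for an orthogonal matrix $O$. A *left rotation* replaces $W$ by $WO$.

**A request $Av$.** If $V^Tv=0$, change nothing. Otherwise, apply a right rotation that makes $V^Tv$ a multiple of $e_1$. Reveal the first column of $G$. Then apply a left rotation, depending on $G$ only through that column, so that
$$G=\begin{pmatrix}a&g^T\\0&G_+\end{pmatrix},\qquad a>0 .$$
Reveal $g$. Delete the first columns of $V$ and $W$, replace $X$ by $X\begin{pmatrix}-g^T/a\\ I\end{pmatrix}$, and increase $t$ by one.

**A request $A^Tu$.** If $W^Tu=0$, change nothing. Otherwise, apply a left rotation that makes $W^Tu$ a multiple of $e_1$. Reveal the first row of $G$. Then apply a right rotation, depending on $G$ only through that row, so that
$$G=\begin{pmatrix}a&0\\ g&G_+\end{pmatrix},\qquad a>0 .$$
Reveal $g$. Delete the first columns of $V$, $X$ and $W$, and increase $t$ by one.

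**Proposition 2.** *After each request, the following statements hold.*

*(a) Conditionally on $\mathcal F$, the matrix $G$ is Gaussian of size $(m-t)\times(n-t)$.*

*(b) The matrix $A-WGV^T$ and all answers so far are $\mathcal F$-measurable.*

*(c) $AX=WG$.*

*(d) $W^Tu=0$ for every $u$ for which $A^Tu$ has been requested.*

### B.2 The Potential Function

Define the reduced right-hand sides and the **potential** by
$$R=X^TB,\qquad \Gamma=\det(R^TR).$$
The following lemma controls the effect of a request $Av$ on $\Gamma$.

**Lemma 1.** *Let $g$ be standard Gaussian in $\mathbb R^d$ with $d>2s+2$. For $w\in\mathbb R^d$ and $\tau>0$,*
$$\mathbb E\|w+\sqrt\tau g\|^{-2s}\le\big(\|w\|^2+(d-2s-2)\tau\big)^{-s}.$$

**Proposition 3.** *Let $\Gamma_+$ be the potential after the next request. Then $\mathbb E[\Gamma_+^{-s}\mid\mathcal F]$ is at most $\rho_1^s\Gamma^{-s}$ for a request $Av$, and at most $\rho_2^s\Gamma^{-s}$ for a request $A^Tu$. The final potential satisfies*
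$$\mathbb E\,\Gamma^{-s}\le\big(\rho_1^{\,k}\rho_2^{\,k+1}\big)^{ps}.$$

The potential in turn bounds the errors from below.

**Proposition 4.** *Suppose the procedure produces $\hat x_1,\dots,\hat x_p$, and that its requests include $A^T(A\hat x_i)$ for each $i$. With $x_i=M^{-1}b_i$,*
$$\mathbb E\prod_{i=1}^p\|\hat x_i-x_i\|_M^{-2s}\le H^{ps}.$$

## Appendix C. Proofs of Results

### C.1 Proof of Proposition 2

All four statements hold initially, and $\mathcal F$-measurable rotations preserve them. A request with $V^Tv=0$ or $W^Tu=0$ is answered by the known matrix $A-WGV^T$.

Consider any other request $Av$. The remaining columns of $G$ are independent of the first, and their joint law is invariant under left rotations. Hence, given $\mathcal F$ and the first column, $g$ and $G_+$ are independent and Gaussian. This proves (a).

The matrix $A-WGV^T$ increases by $W\begin{pmatrix}a&g^T\\0&0\end{pmatrix}V^T$, which has been revealed. The new $V$ is orthogonal to $v$, so $Av$ is now known. This proves (b). For (c),
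$$AX\begin{pmatrix}-g^T/a\\ I\end{pmatrix}=WG\begin{pmatrix}-g^T/a\\ I\end{pmatrix}=W\begin{pmatrix}0\\G_+\end{pmatrix}.$$

For a request $A^Tu$, statements (a) and (b) follow in the same way. Statement (c) follows by deleting the first column on both sides of $AX=WG$. The new $W$ is orthogonal to $u$, and the range of $W$ only shrinks afterwards. This proves (d). ∎

### C.2 Proof of Lemma 1

Put $Y=\|w+\sqrt\tau g\|^2$. For $\lambda>0$,
$$\mathbb Ee^{-\lambda Y}=(1+2\lambda\tau)^{-d/2}\exp\Big(-\frac{\lambda\|w\|^2}{1+2\lambda\tau}\Big).$$
Use $Y^{-s}=\frac1{(s-1)!}\int_0^\infty\lambda^{s-1}e^{-\lambda Y}d\lambda$ and substitute $\xi=\lambda/(1+2\lambda\tau)$. This gives
$$\mathbb EY^{-s}=\frac1{(s-1)!}\int_0^{1/(2\tau)}\xi^{s-1}(1-2\xi\tau)^{d/2-s-1}e^{-\xi\|w\|^2}\,d\xi .$$
Now bound $(1-2\xi\tau)^{d/2-s-1}$ by $e^{-\xi(d-2s-2)\tau}$ and extend the integral to $(0,\infty)$. ∎

### C.3 Proof of Proposition 3

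The initial potential is the product over $i$ of the squared distance from $b_i$ to the span of $b_1,\dots,b_{i-1}$. By (A2), it satisfies $\mathbb E\Gamma^{-s}\le\rho_2^{ps}$. The bounds below show inductively that $R$ keeps rank $p$ almost surely. Rotations do not change $\Gamma$. Since $\rho_1,\rho_2\ge1$, we need only consider requests that increase $t$. Note that $t\le2pk$ throughout.

*A request $A^Tu$.* The update projects the columns of $R$ orthogonally to the revealed row of $G$. Given $\mathcal F$, the direction $y$ of this row is uniform on the unit sphere of $\mathbb R^{n-t}$. We have
$$\frac{\Gamma_+}\Gamma=\frac{\det(R^TR-R^Tyy^TR)}{\det(R^TR)}=\operatorname{dist}(y,\operatorname{range}R)^2 .$$
Thus (A2) gives the factor $\rho_2^s$.

*A request $Av$.* After the right rotation, the update is $R_+=(-g/a,\ I)\,R$. Given $\mathcal F$, the vector $g$ is standard Gaussian in $\mathbb R^{n-t-1}$, and $a^2\sim\chi^2_{m-t}$ is independent of $g$.

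The ratio $\Gamma_+/\Gamma$ depends on $R$ only through its range. Choose an orthonormal basis of this range in which the last $p-1$ vectors have first coordinate zero. Write the first vector as $(\gamma,w)$, so that $\gamma^2+\|w\|^2=1$.

The update sends the last $p-1$ vectors to orthonormal vectors that are orthogonal to $w$. It sends the first to $w-\gamma g/a$. Let $\Pi$ project onto the orthogonal complement of those $p-1$ vectors, which has dimension $d=n-t-p$. Then
$$\Gamma_+/\Gamma=\|w-(\gamma/a)\Pi g\|^2 .$$
If $\gamma=0$, this ratio is one. Otherwise put $d'=d-2s-2\ge n_0$. Lemma 1 and the convexity of $y\mapsto y^{-s}$ give
$$\mathbb E\big[(\Gamma_+/\Gamma)^{-s}\mid\mathcal F,a\big]\le\Big(\|w\|^2+\gamma^2\frac{d'}{a^2}\Big)^{-s}\le\|w\|^2+\gamma^2\Big(\frac{a^2}{d'}\Big)^s .$$
By (A1),
$$\mathbb E\Big[\Big(\frac{a^2}{d'}\Big)^s\,\Big|\,\mathcal F\Big]\le\Big(\frac{m-t+s}{d'}\Big)^s=\Big(1+\frac{m-n+p+3s+2}{d'}\Big)^s\le\rho_1^s .$$
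This gives the factor $\rho_1^s$.

Finally, let $q_1$ and $q_2$ count the requests made so far to $A$ and $A^T$. The type of the next request is $\mathcal F$-measurable. Hence $\Gamma^{-s}\rho_1^{-sq_1}\rho_2^{-sq_2}$ is a nonnegative supermartingale. Since $q_1,q_2\le pk$, the last claim follows. ∎

### C.4 Proof of Proposition 4

Consider the final state, and let $F$ have columns $x_i-\hat x_i$. By Proposition 2(d), $W^TA\hat x_i=0$. By Proposition 2(c), $X^TM=G^TW^TA$. Therefore $X^TM\hat x_i=0$, and
$$G^T(W^TAF)=X^TMF=X^TB=R .$$
Both $WW^T$ and $G(G^TG)^{-1}G^T$ are orthogonal projections. It follows that
$$F^TMF\succeq(W^TAF)^T\,G(G^TG)^{-1}G^T\,(W^TAF)=R^T(G^TG)^{-1}R .$$
By Hadamard's inequality,
$$\prod_{i=1}^p\|\hat x_i-x_i\|_M^2\ge\det(F^TMF)\ge\det\big(R^T(G^TG)^{-1}R\big).$$

Given $\mathcal F$, the matrix $R$ is fixed, and $G$ is Gaussian with $m-n$ more rows than columns. So (A3) and (A1) give
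$$\mathbb E\Big[\prod_{i=1}^p\|\hat x_i-x_i\|_M^{-2s}\,\Big|\,\mathcal F\Big]\le(m-n+p+s)^{ps}\,\Gamma^{-s}.$$
Take expectations and apply Proposition 3. ∎

### C.5 Proof of Theorem 4

It suffices to prove the bound for each value of the seed, so assume that the scheme is deterministic. For any string $z$, let $Y_z(A,b)$ be the value of $\|\hat x-x\|_M^{-2s}$ when the solver is run with $z$. This is defined whether or not $z$ is the string $z(A)$ chosen by the setup.

Fix $z$ and run the solver on $b_1,\dots,b_p$ in turn. After each run, request $A\hat x_i$ and then $A^T(A\hat x_i)$. This procedure has no prior information about $A$, and it makes at most $pk$ requests of each type. By Proposition 4,
$$\mathbb E\prod_{i=1}^pY_z(A,b_i)\le H^{ps}.$$
Jensen's inequality and the independence of the $b_i$ now give
$$\big(\mathbb E\,Y_{z(A)}(A,b)\big)^p\le\mathbb E_A\big(\mathbb E_bY_{z(A)}(A,b)\big)^p=\mathbb E\prod_{i=1}^pY_{z(A)}(A,b_i)\le\sum_z\mathbb E\prod_{i=1}^pY_z(A,b_i)\le2^SH^{ps}.$$
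Take $p$-th roots. ∎

### C.6 Proof of Theorem 3

By Cramer's rule and the choice of $I$, every entry of $UU_I^{-1}$ has absolute value at most one. Hence $\|U_I^{-1}\|=\|UU_I^{-1}\|\le n$ and $\|Z\|\le n^2K^2$. Each stored index or entry therefore takes $O(\log(nK))$ bits. With $\delta=1/(nK)$, rounding gives $\|\tilde Z-Z\|\le\delta/2$.

Let $E$ consist of the columns of the identity indexed by $I$, and put $N=M^{-1}-EZE^T$. This is a difference of positive semidefinite matrices, so $\|N\|\le n^2K^2$. Moreover,
$$U^TNU=\Lambda^{-1}-U_I^TZU_I=0 .$$

Step 1 multiplies the error by $\phi(M)$, where $\phi$ is the Chebyshev polynomial of degree $\ell$ for $[h^{-2},1]$, normalized by $\phi(0)=1$. It satisfies $|\phi|\le1$ on $[0,1]$. On $[h^{-2},1]$ it satisfies
$$|\phi|\le2\Big(\frac{h-1}{h+1}\Big)^\ell\le2e^{-2\ell/h}\le\frac{\delta}{4n^2K^2}.$$
Write $\phi(M)=\phi_0+\phi_1$ with $\phi_0=UU^T\phi(M)$. Then $\phi_0N\phi_0=0$ and $\|\phi_1\|\le\delta/(4n^2K^2)$. Consequently,
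$$\|\phi(M)N\phi(M)\|=\|\phi_1N\phi(M)+\phi_0N\phi_1\|\le\delta/2 .$$

One cycle multiplies the error by
$$\phi(M)\,(I_n-E\tilde ZE^TM)\,\phi(M)=JM,\qquad J=\phi(M)\,(M^{-1}-E\tilde ZE^T)\,\phi(M).$$
The estimates above give $\|J\|\le\delta$. The operator norm of $JM$ in $\|\cdot\|_M$ is $\|M^{1/2}JM^{1/2}\|\le\delta$. Thus $\lceil\log(1/\epsilon)/\log(nK)\rceil$ cycles suffice, and each uses $O(\ell)=O(h\log(nK))$ products. ∎

### C.7 Proof of Theorem 1

(i) We may assume $n\ge64$, $k\le n/16$ and $S\le n^2/1024$. Choose
$$p=\Big\lfloor\frac n{16k}\Big\rfloor\ge\frac n{32k},\qquad s=\lfloor\sqrt S\rfloor+1 .$$
Then $n_0\ge n/2$ and $m-n+p+s\le2n$. With $\beta=(\Delta+\sqrt S)/n$, we have
$$\frac S{ps}\le32k\beta,\qquad k\log\rho_1\le\frac18+10k\beta,\qquad(k+1)\log\rho_2\le\frac14 .$$
Therefore
$$2^{S/(ps)}H\le3n\,e^{42k\beta}. \tag{4}$$
By Theorem 4 and Markov's inequality, $\|\hat x-x\|_M^2\ge e^{-42k\beta}/(30n)$ with probability at least $0.9$. By (A3),
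$$\Pr[\|x\|_M^2>100]\le\Pr[\chi_1^2<0.01]<0.1 .$$
Hence $\mathrm{err}^2\ge e^{-42k\beta}/(3000n)$ with probability at least $4/5$. Since $k=T+1$ and $\beta\le2$, this proves (i).

(ii) Take $r=\lfloor c\sqrt{S/\log n}\rfloor$. On the event (3), the matrix $A/(4\sqrt n)$ satisfies (2) with $K=4n/c_1$ and $h=4n/(c_1(\Delta+r))$. For small enough $c$, the setup of Theorem 3 stores at most $S$ bits. With $T$ products the solver reaches error at most $nKe^{-cT/h}$ if this quantity is below one. Otherwise it returns zero, which meets the same bound. ∎

### C.8 Proofs of Theorem 2 and Corollary 1

Put $d=m-n$ and fix a small $\xi>0$. Implied constants may depend on the bound for $m/n$. Choose
$$s=\lfloor\xi d\rfloor,\qquad p=\lfloor\xi\min\{d,n/k\}\rfloor .$$
Both tend to infinity. For large $n$ we have $n_0\ge(1-O(\xi))n$ and
$$m-n+p+s\le(1+2\xi)d,\qquad\rho_2^{\,k+1}\le e^{O(\xi)},\qquad\rho_1\le1+(1+O(\xi))\frac dn\le\Big(\frac mn\Big)^{1+O(\xi)}.$$
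Since $S=o(d^2)$ and $d/n=O(\log(m/n))$,
$$\frac S{ps}=o(1)\max\{1,kd/n\}=o(1)\big(1+k\log(m/n)\big).$$
By Theorem 4 and Markov's inequality, with probability at least $1-(1+\xi)^{-s}$,
$$\|\hat x-x\|_M^2\ge\frac{2^{-S/(ps)}}{(1+\xi)H}\ge\frac{1-O(\xi)}d\Big(\frac nm\Big)^{(1+O(\xi))k}.$$
By (A3), $d\,\|x\|_M^2\to1$ in probability. Taking $\xi$ small in terms of $\eta$ proves Theorem 2.

For Corollary 1, fix $0<\theta<(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and put $m=\lceil n/\theta^2\rceil$. By (A4), $\kappa(A^TA)\le\kappa$ with probability tending to one. Theorem 2 then gives $\liminf\epsilon_n\ge\theta^{T+1}$. Let $\theta$ increase to its upper limit. ∎

### C.9 Proof of Proposition 1

Let $u$ be a unit right singular vector for $\sigma_1(A)$, with a random sign. It is uniform on the sphere. With probability tending to one, the following hold:

- at most $n/4$ coordinates of $u$ have absolute value below $1/(10\sqrt n)$;
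- every column of $A$ has norm at least $\sqrt m/2$;
- $\|A\|\le3\sqrt m$.

Scale $D$ so that its $\lceil n/2\rceil$-th smallest diagonal entry is one. Then $\|AD\|\ge\sqrt m/2\ge\|A\|/6$. At least $n/4$ indices satisfy both $D_{ii}\le1$ and $|u_i|\ge1/(10\sqrt n)$, so $\|D^{-1}u\|\ge1/20$. Testing $AD$ on $D^{-1}u$ gives $\sigma_1(AD)\le20\sigma_1(A)$. ∎

### C.10 Proof of Corollary 2

For the upper bound, apply Theorem 3 with $K=n$, $r=\lfloor c\sqrt{S/\log n}\rfloor$ and $h=2(n/(r+1))^\alpha$.

For the lower bound, put
$$d=\lceil\sqrt S\rceil,\qquad n'=\lfloor(c_1/4)\,d^{1-\alpha}n^\alpha\rfloor .$$
Under the hypotheses, $n'$ is large, $n'\le n$, and $d/n'$ is below any prescribed constant. Let $G$ be Gaussian of size $(n'+d)\times n'$. Form
$$A=\frac{G}{4\sqrt{n'}}\oplus I_{n-n'}$$
and append zero rows to reach $2n$ rows.

On the event (3) for $G$, we have $\|A\|\le1$. For $j\le n'$,
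$$\sigma_j(A)\ge\frac{c_1(d+j)}{4n'}\ge\frac{c_1d^{1-\alpha}j^\alpha}{4n'}\ge(j/n)^\alpha .$$
The other singular values equal one. Hence $A\in\mathcal A_\alpha$ with probability at least $0.98$.

Apply a scheme for $\mathcal A_\alpha$ to right-hand sides supported on the first $n'$ coordinates, and keep those coordinates of its output. After rescaling, this is an $(S,T)$-scheme for $G$ with no larger error. By Theorem 1(i), either $T>cn'$, or
$$1/n\ge c\,(n')^{-1/2}e^{-CTd/n'}.$$
Since $d\ge\log n$, both cases give
$$T\ge c\,(n'/d)\log n\ge c\,(n/\sqrt S)^\alpha\log n .$$
∎

### C.11 Proof of Corollary 3

Run the elimination of Appendix B in each block, with one common $\sigma$-field. A product with $A$ or $A^T$ amounts to one request in each block, and we process these in turn. The unexplored parts of the blocks remain conditionally independent and Gaussian.

Each request changes one block's potential by a factor bounded as in Proposition 3. The arguments of Sections C.3–C.5 therefore apply to the product of the $L$ potentials. Writing $f_l$ for the squared energy error in block $l$, they give
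$$\mathbb E\prod_{l=1}^Lf_l^{-s}\le2^{S/p}H^{sL}.$$
By Markov's inequality and the inequality of arithmetic and geometric means, with probability at least $0.9$,
$$\|\hat x-x\|_M^2=\sum_lf_l\ge\frac{L}{10\cdot2^{S/(Lps)}H}.$$
By (A3), $\mathbb E\|x\|_M^2=L/(\Delta-2)\le L$. Hence $\|x\|_M^2\le10L$ with probability at least $0.9$. Choose $p$ and $s$ as in Section C.7, with $S/L$ in place of $S$, and apply (4). ∎
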